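\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Wr}{Wr}

\title{Tweedie formulas of arbitrary order: A classification for autonomous SDEs with additive noise and smooth Lipschitz drift}
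\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Brownian motion, Tweedie's formula gives the posterior mean of the initial state from the solution of a viscous Hamilton--Jacobi (HJ) PDE at the observed point, whatever the prior. For other processes, methods such as the HJ-sampler also simulate a controlled diffusion. This paper determines when a formula can replace that simulation. We consider $dY_t=b(Y_t)dt+dW_t$ in $\R^n$, with $b$ smooth and globally Lipschitz. We ask for $n$ functionally independent statistics of $Y_0$ whose posterior means are, at all small observation times, prior-independent functions of a bounded number of spatial derivatives of the HJ solution. We prove that they exist if and only if the curl of $b$ is constant and, after a rigid motion, $\nabla\cdot b+|b|^2$ splits into one-dimensional exceptional Hermite potentials, in coordinates not involved in the curl, and a polynomial of degree at most two in the other coordinates. For these drifts we find all such statistics and the order of each formula. Orders one and two give only the drifts of Bene\v{s} type. New nonlinear models appear at order three, and every odd number is the least order for some model.
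\end{abstract}

\section{Introduction}

Tweedie's formula expresses the mean of a signal, given a Gaussian observation of it, through the gradient of the logarithm of the data density \cite{Robbins,Efron}. The prior does not appear in it. This is the reason for its role in empirical Bayes inference and in diffusion models, where it identifies the score with the optimal denoiser. Darbon and Langlois \cite{DL} interpreted it through partial differential equations (PDEs): the posterior mean is read off the solution of a viscous Hamilton--Jacobi (HJ) PDE at the observed point.

Meng, Zou, Darbon and Karniadakis \cite{MZDK} carried the link between HJ PDEs and Bayesian inference from Brownian motion to general stochastic differential equations (SDEs). Their HJ-sampler first solves an HJ PDE, and then simulates a controlled SDE from the observation back to the initial time. In the Brownian case, posterior moments do not require the second stage. It is natural to ask which other dynamics share this property. There is much freedom in the question, since one may change the coordinates in which the posterior mean is taken and may use derivatives of any order.

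In this work, we answer the question for time-independent, smooth, globally Lipschitz drifts and additive Brownian noise, in every dimension and for every order. The drift is not assumed to be a gradient, or to be analytic. The answer (Theorem~\ref{thm:main}) includes the drifts that Bene\v{s} \cite{Benes} and Yau \cite{Yau} found in filtering theory, but it is strictly larger. For instance,
\begin{equation}\label{eq:intro}
dY_t=-\Big(Y_t+\frac{4Y_t}{1+2Y_t^2}\Big)dt+dW_t
\end{equation}
has an exact third-order formula for the posterior mean of $Y_0+\frac23Y_0^3$, and no formula of any order for that of $Y_0$. All the additional models are built from Wronskians of Hermite polynomials. No new building block arises in higher dimensions: up to a Doob transform, the additional models act on mutually orthogonal coordinates that decouple from the rest.

Earlier extensions of Tweedie's formula construct identities for given observation models. Raphan and Simoncelli \cite{RS} and Torres \cite{Torres} represent posterior means by linear operators, in general nonlocal, applied to the data density. Tang, Touzi, Zhang and Zhou \cite{TTZZ} treat particular non-Gaussian diffusions. Our problem is the converse one, and our tools come from integrable systems. The passage from commutator conditions to trivial monodromy is due to Duistermaat and Gr\"unbaum \cite{DG}, and we use Oblomkov's classification in one variable \cite{Oblomkov}. Potentials with poles on hyperplanes, and the locus equations that they satisfy, are studied in \cite{BV,CFV,CO}. The sufficiency half of our theorem adapts an argument of Chalykh \cite{Chalykh}. In one dimension, it is essentially a reformulation of the recurrence relations for exceptional Hermite polynomials \cite{GGM,GKKM}. The main contribution is necessity. We derive rationality and the locus equations from the statistical property alone, show that the curl is constant, and prove that smoothness on $\R^n$ forces the variables to separate.

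The paper is organized as follows. Section~\ref{sec:setup} defines Tweedie formulas and relates them to commutators. Section~\ref{sec:main} states the classification. Section~\ref{sec:examples} gives examples and shows that the picture changes for time-dependent drifts of unrestricted growth. Section~\ref{sec:summary} summarizes the results and their limitations. The two halves of the classification are proved in the appendices.

\section{The log transform and Tweedie formulas}\label{sec:setup}

We consider
\begin{equation}\label{eq:sde}
dY_t=b(Y_t)dt+dW_t,\qquad b\in C^\infty(\R^n;\R^n),\qquad \sup_x\|\nabla b(x)\|<\infty.
\end{equation}
Noise of the form $\sqrt\epsilon\,dW_t$ reduces to this case by rescaling space. The adjoint of the generator is $\cA f=\frac12\Delta f-\nabla\cdot(bf)$. For $f\in C_c^\infty(\R^n)$, let $P_tf(y)=\int f(x)p_t(x,y)dx$, where $p_t$ is the transition density. By the Feynman--Kac formula and parabolic regularity, $P_tf$ solves $\partial_tu=\cA u$, is smooth up to $t=0$, and is bounded on bounded time intervals.

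By a \emph{prior} we mean a probability density $\mu_0\in C_c^\infty(\R^n)$ for $Y_0$. For $t>0$, the log transform $S(\cdot,t)=\log P_t\mu_0$ solves
\[
\partial_tS=\tfrac12|\nabla S|^2+\tfrac12\Delta S-b\cdot\nabla S-\nabla\cdot b .
\]
This is the HJ PDE of \cite{MZDK}, written in forward time. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\E[\phi(Y_0)\mid Y_t=y]=\frac{P_t(\phi\mu_0)(y)}{P_t\mu_0(y)}.
\end{equation}

\subsection{Tweedie statistics}

\begin{definition}\label{def:tweedie}
A function $\phi\in C^\infty(\R^n;\R)$ is a \emph{Tweedie statistic} if there are an integer $k\ge0$, a time $T>0$ and functions $F_{t,y}$ such that
\[
\E[\phi(Y_0)\mid Y_t=y]=F_{t,y}\big((\partial_x^\alpha S(y,t))_{|\alpha|\le k}\big)
\]
for all $t\in(0,T)$, all $y\in\R^n$ and all priors. The least such $k$ is the \emph{order} of $\phi$.
\end{definition}

The functions $F_{t,y}$ may depend on $b$ in any way, and no regularity is required of them.

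\begin{example}[Brownian motion]
For $b=0$ we have $\E[Y_0\mid Y_t=y]=y+t\nabla S(y,t)$. The coordinates are therefore Tweedie statistics of order one. The formula expresses the identity $P_t\,x_i=(x_i+t\partial_i)P_t$.
\end{example}

\subsection{The connection between Tweedie statistics and commutators}

We identify a function with the operator of multiplication by it, and write $\ad B=\cA B-B\cA$.

\begin{lemma}\label{lem:ad}
If $\phi$ is a Tweedie statistic of order $k$, then the differential operator $\ad^j\phi$ has order at most $k$ for every $j\ge0$.
\end{lemma}

\begin{proof}
Fix $y$ and $t\in(0,T)$. Every $f\in C_c^\infty$ with integral zero is a multiple of a difference of two priors. By \eqref{eq:bayes}, if $\partial^\alpha P_tf(y)=0$ for all $|\alpha|\le k$, then $P_t(\phi f)(y)=0$. Hence there are numbers $a_\alpha(t)$ such that
\[
P_t(\phi f)(y)=\sum_{|\alpha|\le k}a_\alpha(t)\,\partial^\alpha P_tf(y)\qquad\text{whenever }\textstyle\int f=0 .
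\]
For $|\beta|\le k$, choose $f_\beta$ with integral zero that equals $(x-y)^\beta/\beta!$ near $y$. The matrix $(\partial^\alpha P_tf_\beta(y))$ is smooth in $t\ge0$ and is the identity at $t=0$. So the $a_\alpha$ extend smoothly to $t=0$. Passing to Taylor series in $t$ gives
\[
(e^{t\cA}\phi f)(y)=\sum_{|\alpha|\le k} a_\alpha(t)(\partial^\alpha e^{t\cA}f)(y).
\]
This formal identity involves only the germ of $f$ at $y$. It therefore holds for every smooth $f$, and for every formal series in $t$ with smooth coefficients. Take $f=e^{-t\cA}g$. Then $\sum_j\frac{t^j}{j!}((\ad^j\phi)g)(y)$ depends only on the derivatives of $g$ at $y$ of order at most $k$.
\end{proof}

Let $\cB$ be the set of differential operators $B$, with smooth complex coefficients, for which the orders of the $\ad^jB$ are bounded. By the Leibniz rule, $\cB$ is an algebra, and it contains $\cA$. Let $\cQ$ be the subalgebra of functions in $\cB$. It contains all Tweedie statistics and is closed under complex conjugation. The part of order $j$ of $\ad^j\phi$ has symbol $(p\cdot\nabla)^j\phi$, and $[\ad\phi,\psi]=\nabla\phi\cdot\nabla\psi$. Thus
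\begin{equation}\label{eq:Q}
\cQ\subset\C[x],\qquad \nabla\phi\cdot\nabla\psi\in\cQ\quad\text{for }\phi,\psi\in\cQ,
\end{equation}
and the order of a Tweedie statistic is at least its degree.

The drift enters the classification through two quantities,
\[
\Omega_{ij}=\partial_ib_j-\partial_jb_i,\qquad U=\nabla\cdot b+|b|^2 .
\]
With $D_i=\partial_i-b_i$, a direct computation gives
\begin{equation}\label{eq:cov}
\begin{gathered}
\cA=\tfrac12\Big(\sum_iD_i^2-U\Big),\qquad [D_i,D_j]=-\Omega_{ij},\\
\ad f=\nabla f\cdot D+\tfrac12\Delta f,\qquad
\ad D_i=\sum_j\big(\Omega_{ij}D_j+\tfrac12\partial_j\Omega_{ij}\big)+\tfrac12\partial_iU .
\end{gathered}
\end{equation}

\section{A classification of SDEs with Tweedie formulas}\label{sec:main}

\subsection{Exceptional Hermite potentials}

A rational function $u$ of one variable is \emph{monodromy-free} if, for every $E\in\C$, all solutions of $-\psi''+u\psi=E\psi$ are meromorphic on $\C$. A \emph{Hermite Wronskian} is a polynomial $\Wr(H_{k_1},\dots,H_{k_m})$, where $0\le k_1<\dots<k_m$ and $H_k$ are the Hermite polynomials for the weight $e^{-x^2}$. We use the following published results, which are also reviewed in \cite{GGM}.

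\begin{enumerate}
\item[(F1)] \cite[Prop.~3.3]{DG} The function $u$ is monodromy-free if and only if, at each pole $z$,
\[
u(x)=\frac{\nu(\nu+1)}{(x-z)^2}+\sum_{l\ge0}u_l(x-z)^l
\]
with $\nu$ a positive integer and $u_1=u_3=\dots=u_{2\nu-1}=0$.
\item[(F2)] \cite{Oblomkov} A rational function with $u(x)=x^2+o(1)$ at infinity is monodromy-free if and only if $u=x^2-2(\log\tau)''$ for a Hermite Wronskian $\tau$.
\item[(F3)] \cite{Krein,Adler} A Hermite Wronskian has no real zero if and only if $\prod_i(k-k_i)\ge0$ for every integer $k\ge0$.
\end{enumerate}

We call $(\omega,\tau)$ an \emph{exceptional pair} if $\omega>0$ and $\tau(x)=\hat\tau(\sqrt\omega\,x)$, where $\hat\tau$ is a nonconstant Hermite Wronskian without real zeros. Its \emph{exceptional Hermite potential} is $\omega^2x^2-2(\log\tau)''$. By (F1) and (F2), each complex zero $z$ of $\tau$ has multiplicity $\nu_z(\nu_z+1)/2$ for a positive integer $\nu_z$.

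\subsection{Main results}

\begin{theorem}\label{thm:main}
For the SDE \eqref{eq:sde}, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $n$ Tweedie statistics whose gradients are linearly independent at some point.
\item[(ii)] There is a diffeomorphism of $\R^n$ whose components are Tweedie statistics.
\item[(iii)] After a rigid motion of $\R^n$, there is $r\in\{0,\dots,n\}$ such that $\Omega$ is constant, $\Omega_{ij}=0$ whenever $i\le r$, and
\begin{equation}\label{eq:normal}
\nabla\cdot b+|b|^2=\sum_{i=1}^r\Big(\omega_i^2x_i^2-2(\log\tau_i)''(x_i)\Big)+q(x_{r+1},\dots,x_n).
\end{equation}
Here the $(\omega_i,\tau_i)$ are exceptional pairs and $q$ is a polynomial of degree at most two.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:stat}
Suppose that \eqref{eq:sde} satisfies (iii). Then $\phi$ is a Tweedie statistic if and only if it is a real polynomial such that, for every $i\le r$ and every zero $z$ of $\tau_i$,
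\begin{equation}\label{eq:quasi}
\partial_i^{\,l}\phi=0\quad\text{on }\{x\in\C^n:x_i=z\},\qquad l=1,3,\dots,2\nu_z-1 .
\end{equation}
The order of $\phi$ equals its degree. The operators $\ad^j\phi$ span a finite-dimensional space, and for every $t>0$ and every prior,
\begin{equation}\label{eq:formula}
\E[\phi(Y_0)\mid Y_t=\cdot\,]=e^{-S(\cdot,t)}\,\phi_t\,e^{S(\cdot,t)},\qquad \phi_t=\sum_{j\ge0}\frac{t^j}{j!}\ad^j\phi .
\end{equation}
\end{theorem}

Appendix~\ref{app:nec} proves that (i) implies (iii) and that, under (i), every Tweedie statistic satisfies \eqref{eq:quasi}. Appendix~\ref{app:suf} proves that (iii) implies (ii), and the rest of Theorem~\ref{thm:stat}. Clearly (ii) implies (i).

The case $r=0$ is the class of Bene\v{s} and Yau, which contains the affine drifts. Formulas of low order detect nothing else.

\begin{corollary}
For the SDE \eqref{eq:sde}, the following are equivalent: condition (i) holds with statistics of order at most two; all the coordinates $x_i$ are Tweedie statistics; condition (iii) holds with $r=0$.
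\end{corollary}

\begin{proof}
If $r=0$, the coordinates have order one. If $r\ge1$, then $\tau_1$ has two distinct zeros $z$ and $\bar z$. By \eqref{eq:quasi}, a Tweedie statistic that depends on $x_1$ then has degree at least three.
\end{proof}

\begin{rem}[Form of the drift]
Condition (iii) says that $b=\tilde b+\nabla\log h$, where $\tilde b(x)=-\frac12\Omega x$ and $h>0$ solves the linear equation $\Delta h+2\tilde b\cdot\nabla h+|\tilde b|^2h=Uh$, with $U$ given by \eqref{eq:normal}. The function $h$ need not be a product. This Doob transform is the only coupling allowed between an exceptional coordinate and the others.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{A third-order formula}

Let $n=1$ and $\tau=1+2x^2$, which is a multiple of $\Wr(H_1,H_2)$. The drift in \eqref{eq:intro} is $b=-x-\tau'/\tau$, and
\[
U=x^2+3-2(\log\tau)''=x^2+3+\frac8\tau-\frac{16}{\tau^2}.
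\]
The Tweedie statistics are the polynomials whose derivative is divisible by $\tau$. Take $\phi=x+\frac23x^3$, and put $B_j=\ad^j\phi$ and $C=20x^2+19-6U$. From \eqref{eq:cov},
\[
B_1=\tau D+2x,\quad B_2=4xD^2+4D+\tfrac12\tau U',\quad B_3=4D^3+CD+\tfrac12C',\quad B_4=10B_2-9B_0 .
\]
The last relation reduces to the identity $U'''+(C-10\tau)U'=-18\phi$. Hence \eqref{eq:formula} holds with
\[
\phi_t=\cosh t\;B_0+\sinh t\;B_1+\tfrac12\cosh t\sinh^2t\;(B_2-B_0)+\tfrac16\sinh^3t\;(B_3-B_1).
\]

\subsection{Formulas of high order}

Every exceptional pair comes from a drift. By scaling, take $\omega=1$ and $\tau=\Wr(H_{k_1},\dots,H_{k_m})$. Let $k$ be the least nonnegative integer not among the $k_i$, and put $\tilde\tau=\Wr(H_{k_1},\dots,H_{k_m},H_k)$. By (F3), $\tilde\tau$ has no real zero, so $b=-x+\tilde\tau'/\tilde\tau-\tau'/\tau$ is smooth and Lipschitz. By Crum's formula \cite{Crum}, $e^{-x^2/2}\tilde\tau/\tau$ is an eigenfunction for the potential $x^2-2(\log\tau)''$. So $b'+b^2$ differs from this potential by a constant.

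In particular, let $\tau=\Wr(H_m,H_{m+1})$ with $m\ge1$. It has degree $2m$ and satisfies $\tau'-2x\tau=-2H_mH_{m+1}$. The right-hand side has only real zeros, so the zeros of $\tau$ are simple. Condition \eqref{eq:quasi} then says that $\tau$ divides $\phi'$. The least order of a nonconstant Tweedie statistic is therefore exactly $2m+1$.

\subsection{Time-dependent drifts}

The rigidity in Theorem~\ref{thm:main} is lost if the drift may jump in time and its growth is unrestricted.

\begin{proposition}
Let $b=\nabla g$ be as in \eqref{eq:sde}, and fix $T>0$, $\eta>0$ and a prior. There is a gradient drift $\hat b(x,t)$, smooth except at finitely many times, whose SDE does not explode and has two properties. Every polynomial satisfies Definition~\ref{def:tweedie} on $(0,T)$. Under the fixed prior, the path law on $[0,T]$ is within $\eta$ of that of \eqref{eq:sde} in total variation.
\end{proposition}

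\begin{proof}
By the formulas of Girsanov and It\^o, the law of \eqref{eq:sde} started at $x$ is the Wiener measure $\mathbb W_x$, weighted by $\exp(g(Y_T)-\frac12\int_0^TU(Y_t)dt)$ and normalized. The function $U$ is bounded below. So it is a locally uniform limit of polynomials $\hat U\ge\inf U$, obtained by approximating $\sqrt{U-\inf U}$ and squaring. With $\sigma=T/N$ and $\theta>0$, use instead the weight
\[
\exp\Big(g(Y_T)-\theta|Y_T|^4-\frac\sigma2\sum_{j=1}^{N-1}\hat U(Y_{j\sigma})\Big).
\]
Let $\hat U\to U$, then $N\to\infty$, then $\theta\to0$. Each limit holds in $L^1(\mathbb W_x)$ by dominated convergence. After normalizing and integrating over the prior, we obtain the required closeness.

The new law is a Doob transform of Brownian motion. Its drift is $\hat b=\nabla\log h$, where $h(x,t)>0$ is the Brownian expectation, given $Y_t=x$, of the factors in the weight that come after time $t$. For $j\sigma\le t<(j+1)\sigma$, its marginal density is
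\[
h(\cdot,t)\;e^{(t-j\sigma)\Delta/2}\big(e^{-\sigma\hat U/2}e^{\sigma\Delta/2}\big)^j\frac{\mu_0}{h(\cdot,0)} .
\]
On Schwartz functions, $e^{s\Delta/2}x_i=(x_i+s\partial_i)e^{s\Delta/2}$ and $e^{-\sigma\hat U/2}\partial_i=(\partial_i+\frac\sigma2\partial_i\hat U)e^{-\sigma\hat U/2}$. A polynomial multiplying $\mu_0$ can thus be moved to the left through all the factors. It becomes a differential operator whose order is bounded for $t<T$, and \eqref{eq:bayes} completes the proof.
\end{proof}

\section{Summary}\label{sec:summary}

We have classified the autonomous SDEs with additive Brownian noise and smooth Lipschitz drift for which the posterior mean, in some coordinate system, is a function of finitely many derivatives of the HJ solution at the observation. For these models, all posterior moments in those coordinates follow from the first stage of the HJ-sampler by \eqref{eq:formula}. For every other drift in this class, no choice of coordinates or of order gives an exact formula valid for all priors and all small times.

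Several questions remain open. We do not treat state-dependent or degenerate noise, superlinear drifts, or models with fewer than $n$ independent Tweedie statistics. Our proof of necessity uses arbitrarily small observation times, and we do not know whether a formula at a single time leads to the same list. The results concern exact identities and say nothing about the accuracy of approximate ones.

\appendix

\section{Proof of necessity}\label{app:nec}

Assume (i), and let $\phi_1,\dots,\phi_n\in\cQ$ be the given statistics. Put $G_{ij}=\nabla\phi_i\cdot\nabla\phi_j$ and $\delta=\det G$. By \eqref{eq:Q}, $\delta\in\cQ$. It is the square of the Jacobian determinant of $(\phi_1,\dots,\phi_n)$, so it is a nonzero polynomial. We show that $\Omega$ and $U$ are rational, and then study their poles in $\C^n$. For an irreducible hypersurface $Z\subset\C^n$, we write $\val_Z$ for the order of vanishing along $Z$.

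\subsection{Rationality}

\begin{lemma}\label{lem:rational}
The functions $\Omega_{ij}$ and $U$ belong to $\C[x,1/\delta]$, and their polar hypersurfaces have no real points. Moreover, there are first-order operators $E_1,\dots,E_n$, each a combination of $1,D_1,\dots,D_n$ with polynomial coefficients, such that every $B\in\cB$ of order at most $k$ satisfies
\begin{equation}\label{eq:module}
\delta^{k(k+1)/2}B\in\sum_{|\alpha|\le k}\C[x]\,E^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Let $E_i=\sum_j(\delta G^{-1})_{ij}\ad\phi_j\in\cB$. Where $\delta\ne0$, the $\phi_i$ are local coordinates, and $E_i$ is $\delta\,\partial/\partial\phi_i$ plus a function. For $|\alpha|=k$, let $c_\alpha$ be the coefficient of $(\partial/\partial\phi)^\alpha$ in $B$. Then $\alpha!\,c_\alpha$ is an iterated commutator of $B$ with the $\phi_i$, so $c_\alpha\in\cQ$. The operator $\delta^kB-\sum_{|\alpha|=k} c_\alpha E^\alpha$ lies in $\cB$ and has order less than $k$. Induction on $k$ gives \eqref{eq:module}.

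By \eqref{eq:cov}, $[\ad\phi_i,\ad\phi_j]$ equals $-\nabla\phi_i^{T}\Omega\nabla\phi_j$ plus a polynomial combination of $1,D_1,\dots,D_n$. Applying \eqref{eq:module} to it shows that $\Omega$ has entries in $\C[x,1/\delta]$. Hence $\sum_\alpha\C[x,1/\delta]D^\alpha$ is a ring. It contains $\cA$ by \eqref{eq:module}, so $U\in\C[x,1/\delta]$.

Finally, suppose that a quotient $f_1/f_2$ of coprime polynomials extends smoothly across a real point $x_0$. Taking Taylor series, $f_2$ divides $f_1$ in $\C[[x-x_0]]$. By faithful flatness of the completion, it does so in the local ring at $x_0$. Thus $f_2(x_0)\ne0$.
\end{proof}

From now on we work in the ring $\cD$ of operators $\sum c_\alpha D^\alpha$ with $c_\alpha\in\C(x)$. For a fixed $\phi\in\cQ$, all the operators $\ad^j\phi$ lie in one finitely generated $\C[x]$-submodule of $\cD$, by \eqref{eq:module}. In particular, the poles of their coefficients have bounded order.

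\begin{lemma}\label{lem:unram}
If $Z$ has no real points, there are nonzero $\phi,\psi\in\cQ$ with $\val_Z\phi=\val_Z\psi+1$.
\end{lemma}

\begin{proof}
Let $K$ be the fraction field of $\cQ$. The extension $\C(x)/K$ is finite. Let $\gamma$ be a $K$-embedding of $\C(x)$ into its algebraic closure, and put $\xi_l=\gamma(x_l)$. Derivations extend uniquely to algebraic extensions, so $\gamma$ commutes with $\partial/\partial\phi_i$. Since
\[
\sum_l\frac{\partial x_l}{\partial\phi_i}\frac{\partial x_l}{\partial\phi_j}=(G^{-1})_{ij}\in K,
\]
we get $\sum d\xi_l^2=\sum dx_l^2$. The tensor $\sum_l\partial_i\partial_j\xi_l\,\partial_m\xi_l$ is then symmetric in $(i,j)$ and antisymmetric in $(j,m)$, so it vanishes. Thus $\xi$ is an invertible affine function of $x$. It follows that $\C(x)/K$ is Galois, and that $K$ is the field of invariants of a finite group $\cG$ of affine maps.

The field $K$ is closed under conjugation, and so is $\cG$. The barycenter $x_0$ of the orbit of $0$ is therefore real and fixed by $\cG$. If some $\gamma\ne1$ fixed $Z$ pointwise, then $Z$ would be the whole fixed set of $\gamma$ and would contain $x_0$. So a generic $z\in Z$ has trivial stabilizer. Let $\rho$ be a reduced equation of $\bigcup_\gamma\gamma Z$, so that $d\rho(z)\ne0$ for generic $z\in Z$. Let $g$ be a polynomial equal to $1$ at $z$ and to $0$ on the rest of its orbit. Then $f=\sum_\gamma(\rho g)\circ\gamma$ lies in $K$, vanishes on $Z$, and has $df(z)=d\rho(z)$. Hence $\val_Zf=1$, and we write $f=\phi/\psi$.
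\end{proof}

\subsection{The location and order of the poles}

\begin{lemma}\label{lem:lines}
Let $t\mapsto x+tv$ be a complex line not contained in $\{\delta=0\}$. Then $\Omega(x+tv)v$ is the second derivative of a rational function of $t$. If $\Omega$ is constant, $U(x+tv)$ is the first derivative of a rational function of $t$.
\end{lemma}

\begin{proof}
We use Weyl symbols, with $p_i$ standing for $\partial_i$. The symbol of $\cA$ is $\frac12(|p-b|^2-U)$. The symbol of a commutator is the Poisson bracket, plus terms with at least three derivatives on each factor. The part of the symbol of $\cA$ that is quadratic in $p$ has constant coefficients, so in $\ad B$ these terms lower the degree of $B$ in $p$ by at least two. In the variable $v=p-b$, the Poisson bracket with the symbol of $\cA$ is
\[
X=v\cdot\nabla_x+(\Omega v)\cdot\nabla_v+\tfrac12\nabla U\cdot\nabla_v .
\]
Its three terms change the degree in $v$ by $1$, $0$ and $-1$. So the symbol of $\ad^j\phi_i$ is $X^j\phi_i$ plus terms of degree at most $j-3$. By Lemma~\ref{lem:ad}, the parts of $X^j\phi_i$ of degrees $j$, $j-1$ and $j-2$ vanish for large $j$. These are rational identities, so they hold for complex $(x,v)$.

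After shifting $t$, assume $\delta(x)\ne0$. Let $\xi(t)=x+tv+\eta\,\xi^{(1)}(t)+\eta^2\xi^{(2)}(t)+\cdots$ solve
\[
\ddot\xi=\eta\,\Omega(\xi)\dot\xi+\tfrac12\eta^2\nabla U(\xi),\qquad \xi(0)=x,\quad\dot\xi(0)=v .
\]
The coefficient of $\eta^lt^j/j!$ in $\phi_i(\xi(t))$ is the part of $X^j\phi_i$ of degree $j-l$. Taking $l=1,2$, we find that
\[
\nabla\phi_i\cdot\xi^{(1)}\qquad\text{and}\qquad\nabla\phi_i\cdot\xi^{(2)}+\tfrac12\nabla^2\phi_i[\xi^{(1)},\xi^{(1)}]
\]
are polynomials in $t$, where the derivatives of $\phi_i$ are evaluated at $x+tv$. The gradients are independent at $t=0$, so $\xi^{(1)}$ and $\xi^{(2)}$ are rational. The first claim follows from $\ddot\xi^{(1)}=\Omega(x+tv)v$. If $\Omega$ is constant, then $\ddot\xi^{(2)}=t\Omega^2v+\frac12\nabla U(x+tv)$. Taking the product with $v$ and integrating once gives the second claim.
\end{proof}

\begin{lemma}\label{lem:hyper}
Every polar hypersurface of $\Omega$ has the form $\{e\cdot x=z\}$, with $e$ a real unit vector and $z\notin\R$, and the pole has order at least three. If $\Omega$ is constant, every polar hypersurface of $U$ has the same form.
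\end{lemma}

\begin{proof}
Let $Z=\{\rho=0\}$, with $\rho$ irreducible, be a pole of order $m$. Write $\Omega(x)v$, or $U(x)$, as $N(x,v)\rho(x)^{-m}$, and take a generic point $a\in Z$. A first derivative of a rational function has no simple poles, and a second derivative has no poles of order one or two. By Lemma~\ref{lem:lines}, applied to generic lines through $a$, we have $m\ge3$ for $\Omega$ and $m\ge2$ for $U$. In both cases the residue at $a$ along these lines is zero.

Write $\rho(a+tv)=\lambda(v)t+\kappa(v)t^2+\cdots$. By the binomial series, $\lambda^{2m-1}$ times the residue is a polynomial in $v$. On the tangent space $\{\lambda=0\}$, this polynomial equals
\[
\binom{-m}{m-1}\kappa(v)^{m-1}N(a,v).
\]
The factor $N(a,\cdot)$ does not vanish identically there. For $\Omega$, this is because a nonzero antisymmetric matrix has rank at least two. So $\kappa=0$ on the tangent space. Thus $Z$ is locally a graph with zero Hessian, and it is a hyperplane. If the real and imaginary parts of its normal were independent, it would have real points. Lemma~\ref{lem:rational} now gives the stated form.
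\end{proof}

When we study one such hyperplane $Z$, we rotate the coordinates so that $e=e_1$, and write $s=x_1-z$ and $x'=(x_2,\dots,x_n)$.

\begin{lemma}\label{lem:regular}
If $Z=\{e\cdot x=z\}$ with $e$ a real unit vector and $z\notin\R$, then $\Omega$ and $U$ have poles of order at most two along $Z$.
\end{lemma}

\begin{proof}
Suppose not. Then the least $w$ with $\val_Z\Omega\ge-w-1$ and $\val_ZU\ge-2w$ satisfies $w>1$. Let $M(x')s^{-w-1}$ and $c(x')s^{-2w}$ be the corresponding terms of $\Omega$ and $U$. They are not both zero, and $M=0$ if $w$ is not an integer. The identity $\partial_1\Omega_{ij}+\partial_i\Omega_{j1}+\partial_j\Omega_{1i}=0$ gives $M_{ij}=0$ for $i,j\ge2$.

Give $fD^\alpha\in\cD$ the weight $w|\alpha|-\val_Zf$. Since $w>1$, the associated graded ring is the commutative ring $\C(x')[s^{\pm1},v_1,\dots,v_n]$, where $v_i$ is the class of $D_i$. By \eqref{eq:cov}, $\ad$ raises weights by at most $w+1$. It induces the $\C(x')$-linear derivation $X_0$ given by
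\[
X_0s=v_1,\qquad X_0v=s^{-w-1}Mv-wc\,s^{-2w-1}e_1 .
\]
For $\phi\in\cQ$, the weights of the $\ad^j\phi$ are bounded by \eqref{eq:module}. So a power of $X_0$ annihilates the leading term of $\phi$. By Lemma~\ref{lem:unram}, a power of $X_0$ annihilates $s^a$ and $s^{a+1}$ for some $a\ge0$. The formal series $s(t)=e^{tX_0}s$ is therefore a rational function of $t$, one of whose powers is a polynomial. Hence $s(t)$ is a polynomial, and it is not constant.

For $i\ge2$, the element $\lambda_i=v_i-M_{1i}s^{-w}/w$ is annihilated by $X_0$. Therefore
\[
\ddot s(t)=\Big(\sum_{i\ge2}M_{1i}\lambda_i\Big)s(t)^{-w-1}+\Big(\frac1w\sum_{i\ge2}M_{1i}^2-wc\Big)s(t)^{-2w-1}.
\]
The left-hand side is a polynomial in $t$ and the right-hand side vanishes at $t=\infty$. So both coefficients in parentheses are zero. The first gives $M=0$, and the second then gives $c=0$. This is a contradiction.
\end{proof}

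By Lemmas~\ref{lem:hyper} and~\ref{lem:regular}, $\Omega$ has no poles. It is a polynomial that is bounded on $\R^n$, so it is constant. The same lemmas now apply to $U$. Along a polar hyperplane, $U=c(x')s^{-2}+c_1(x')s^{-1}+\cdots$. The residue in the direction $v$ is $v'\cdot\nabla c/v_1^2+c_1/v_1$. It vanishes, so $c$ is constant and $c_1=0$. We conclude that
\begin{equation}\label{eq:CM}
U(x)=Q(x)+\sum_Z\frac{c_Z}{(e_Z\cdot x-z_Z)^2},\qquad c_Z\in\C\setminus\{0\},
\end{equation}
with a finite sum and a polynomial $Q$. Since $U$ is real and $|U|\le C(1+|x|^2)$ on $\R^n$, the set of terms in the sum is closed under conjugation, and $Q$ is real of degree at most two.

\subsection{The locus equations}

Fix a polar hyperplane $Z$. Write $c_Z=\nu(\nu+1)$ with $\operatorname{Re}\nu\ge-\frac12$, and $U=c_Zs^{-2}+\sum_{l\ge0}u_l(x')s^l$.

\begin{lemma}\label{lem:locus}
The number $\nu$ is a positive integer, and $\Omega e_Z=0$. For odd $l\le2\nu-1$, we have $u_l=0$, and $\partial_1^{\,l}\phi=0$ on $Z$ for all $\phi\in\cQ$.
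\end{lemma}

\begin{proof}
Let $\cD$ act on the formal series $s^\nu\C(x')((s))$ by
\[
D_1=\partial_s,\qquad D_i=D_i'-\Omega_{1i}s,\qquad D_i'=\partial_i-\tfrac12\sum_{j\ge2}\Omega_{ji}x_j\qquad(i\ge2).
\]
These operators satisfy the commutation relations in \eqref{eq:cov}. We have
\[
L:=2\cA=\partial_s^2-c_Zs^{-2}+\sum_{l\ge0}s^lK_l,
\]
where the $K_l$ act on $x'$. Here $K_1=-2\sum_i\Omega_{1i}D_i'-u_1$, and $K_l=-u_l$ for odd $l\ge3$. Put $\chi(\lambda)=(\lambda-\nu-1)(\lambda+\nu)$. For $F=\sum_{i\ge0}F_is^{\lambda+i}$, let $F_i^{(j)}$ be the coefficient of $s^{\lambda-2j+i}$ in $L^jF$. Then
\begin{equation}\label{eq:rec}
F_i^{(j+1)}=\chi(\lambda-2j+i)F_i^{(j)}+\sum_{l=0}^{i-2}K_lF^{(j)}_{i-2-l}.
\end{equation}
Let $\cM$ be the space of series $F$ for which the exponents in $L^jF$ are bounded below uniformly in $j$. It is stable under $L$. It is also stable under $\cQ$, by \eqref{eq:module} and the identity $L^j\phi=\sum_i\binom ji2^i(\ad^i\phi)L^{j-i}$. By definition,
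\begin{equation}\label{eq:die}
\text{for $F\in\cM$ and fixed $i$,}\qquad F_i^{(j)}=0\quad\text{for all large }j .
\end{equation}

\emph{Step 1: $\nu$ is a positive integer.} We have $\chi(\nu+1+i)\ne0$ for $i\ge1$. So for any $f_0\in\C(x')$ there is a series $f=f_0s^{\nu+1}+\cdots$ with $Lf=0$, and $f\in\cM$. By Lemma~\ref{lem:unram}, some $\phi\in\cQ$ has odd valuation $a$. Take $f_0\neq0$ and apply \eqref{eq:die} to the leading coefficient of $\phi f$. This gives $\chi(\nu+1+a-2j)=0$ for some $j\ge0$. As $a$ is odd, $\nu+1+a-2j=-\nu$. So $\nu$ is an integer, and $\nu\ge1$ because $c_Z\ne0$.

Applying powers of $L$ to $\phi f$ also shows the following. For every $\lambda\in\{-\nu,-\nu+2,\dots,\nu\}$ and every $F_0\in\C(x')$, the space $\cM$ contains a series $F_0s^\lambda+\cdots$.

\emph{Step 2: a parity property.} Let $l$ be odd, and suppose that $K_m=0$ for all odd $m<l$. Let $F=\sum_{i\ge0}F_is^{\lambda+i}\in\cM$, with $\lambda\equiv\nu\pmod 2$ and $\lambda+l\le\nu-1$. We claim that $F_i^{(j)}=0$ for all odd $i\le l$ and all $j$.

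For these $i$, the recursion \eqref{eq:rec} involves only odd indices, so it suffices to treat $j=0$. If $i\le l$ were the least odd index with $F_i\ne0$, we would have $F_i^{(j)}=\prod_{m<j}\chi(\lambda+i-2m)F_i$. The arguments of $\chi$ are at most $\nu-1$ and have the parity of $\nu+1$, so no factor vanishes. This contradicts \eqref{eq:die}.

\emph{Step 3: $K_l=0$ for odd $l\le2\nu-1$.} We use induction on $l$. Put $\lambda=\nu-1-l\ge-\nu$, and take $F=F_0s^\lambda+\cdots\in\cM$ with $F_0$ arbitrary. By Step 2 and \eqref{eq:rec},
\[
F_0^{(j+1)}=\chi(\lambda-2j)F_0^{(j)},\qquad F_{l+2}^{(j+1)}=\chi(\nu+1-2j)F_{l+2}^{(j)}+K_lF_0^{(j)} .
\]
Let $N=(\lambda+\nu)/2$. Then $F_0^{(j)}=0$ for $j>N$. Since $\chi(\nu+1)=0$,
\[
F_{l+2}^{(N+1)}=\Big(\sum_{j=0}^N\ \prod_{0\le m<j}\chi(\lambda-2m)\prod_{j<m\le N}\chi(\nu+1-2m)\Big)K_lF_0 .
\]
Each summand has $N$ factors. All their arguments lie in $(-\nu,\nu+1)$, where $\chi<0$, so the sum is not zero. At each later step, the coefficient $F_{l+2}^{(j)}$ is multiplied by $\chi(\nu+1-2j)\ne0$. By \eqref{eq:die}, $K_lF_0=0$. Hence $K_l=0$, which proves the claims about $\Omega$ and $u_l$.

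\emph{Step 4: the statistics.} Take $F=s^{-\nu}+\cdots\in\cM$ and $\phi\in\cQ$. Apply Step 2 to $F$ and to $\phi F$, with $\lambda=-\nu$ and $l=2\nu-1$. Neither $s^\nu F$ nor $s^\nu\phi F$ contains an odd power of $s$ up to $s^{2\nu-1}$. The same is then true of their quotient $\phi$.
\end{proof}

\subsection{Separation of variables}

By Lemma~\ref{lem:locus}, all the $c_Z$ in \eqref{eq:CM} are positive. The equation $u_1=0$ reads
\begin{equation}\label{eq:first}
e_Z\cdot\nabla Q(x)=2\sum_{Z'\ne Z}\frac{c_{Z'}\;e_Z\cdot e_{Z'}}{(e_{Z'}\cdot x-z_{Z'})^3},\qquad x\in Z .
\end{equation}

\begin{lemma}\label{lem:orth}
Any two polar hyperplanes are parallel or orthogonal.
\end{lemma}

\begin{proof}
Suppose not. After a rotation, one of the two is $\{x_1=z\}$, and the other is $\{x_2=\kappa x_1+\beta\}$ with $\kappa\in\R\setminus\{0\}$ and $\beta\in\C$. Call every polar hyperplane of the second form \emph{oblique}. The hyperplane $\{x_1=\bar z\}$ is also polar. Choose an oblique hyperplane and $\zeta\in\{z,\bar z\}$ so that $\theta=\kappa\zeta+\beta$ has the largest possible imaginary part.

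Consider \eqref{eq:first} on $\{x_1=\zeta\}$. The nonzero terms with a pole along $\{x_2=\theta\}$ come from the oblique hyperplanes containing $\{x_1=\zeta,\,x_2=\theta\}$. Such a hyperplane $Z'$, with slope $\kappa'$, contributes
\[
-2c_{Z'}\,\kappa'(1+\kappa'^2)\,(x_2-\theta)^{-3}.
\]
These terms must cancel, so slopes of both signs occur. On $\{x_1=\bar\zeta\}$, the hyperplane $Z'$ has $\operatorname{Im}x_2=\operatorname{Im}\theta-2\kappa'\operatorname{Im}\zeta$. For one sign of $\kappa'$ this exceeds $\operatorname{Im}\theta$, which contradicts the choice of $\theta$.
\end{proof}

Choose orthonormal coordinates in which the normals of the polar hyperplanes are $e_1,\dots,e_r$. By Lemma~\ref{lem:locus}, $\Omega_{ij}=0$ for $i\le r$. The right-hand side of \eqref{eq:first} is now constant on $Z$, so $\partial_i\partial_jQ=0$ for $i\le r$ and $j\ne i$. Thus $U$ is the sum of a polynomial in $x_{r+1},\dots,x_n$ of degree at most two and of functions
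\[
U_i(x_i)=Q_i(x_i)+\sum_z\frac{c_z}{(x_i-z)^2},\qquad i\le r,
\]
with $Q_i$ real of degree at most two. Each $U_i$ is monodromy-free, by Lemma~\ref{lem:locus} and (F1).

We show next that $Q_i''>0$. Equation \eqref{eq:first} gives $Q_i'(z)=2\sum_{z'\ne z}c_{z'}(z-z')^{-3}$. Multiply by $c_z$ and sum over the poles in the upper half-plane. The terms with both poles in that half-plane cancel in pairs. Using $2a^{-3}=\mathrm i\int_0^\infty\xi^2e^{\mathrm i\xi a}d\xi$ for $\operatorname{Im}a>0$ and taking imaginary parts, we obtain
\[
Q_i''\sum_{\operatorname{Im}z>0}c_z\operatorname{Im}z=\int_0^\infty\xi^2\Big|\sum_{\operatorname{Im}z>0}c_ze^{\mathrm i\xi z}\Big|^2d\xi>0 .
\]
After a real translation, $Q_i$ is therefore $\omega_i^2x_i^2$ plus a constant, with $\omega_i>0$. By (F2) in the variable $\sqrt{\omega_i}\,x_i$, the function $U_i$ equals $\omega_i^2x_i^2-2(\log\tau_i)''$ plus a constant, where $\tau_i$ is a rescaled Hermite Wronskian. Since $U_i$ has poles and none of them is real, $(\omega_i,\tau_i)$ is an exceptional pair. This proves (iii). Lemma~\ref{lem:locus} also gives \eqref{eq:quasi} for every Tweedie statistic. \qed

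\section{Proof of sufficiency}\label{app:suf}

Assume (iii), and let $\phi$ be a real polynomial of degree $k$ that satisfies \eqref{eq:quasi}. Write $b=\tilde b+\nabla g$ with $\tilde b=-\frac12\Omega x$, so that $|g|\le C(1+|x|^2)$. The operator
\[
\tilde\cA=e^{-g}\cA e^g=\tfrac12\Big(\sum_i(\partial_i-\tilde b_i)^2-U\Big)
\]
has rational coefficients. So do the operators $B_j=e^{-g}(\ad^j\phi)e^g$, which are the iterated commutators of $\tilde\cA$ with $\phi$. Their poles lie on the hyperplanes $Z=\{x_i=z\}$, where $i\le r$ and $\tau_i(z)=0$.

\subsection{A bound on the commutators}

Fix such a hyperplane. Put $s=x_i-z$ and $\nu=\nu_z$, and let $x'$ denote the other variables. Define
\[
\cN=\Big\{\sum_{m\ge0}F_ms^{m-\nu}:\ F_m\in\C(x'),\quad F_1=F_3=\dots=F_{2\nu-1}=0\Big\}.
\]
Multiplication by $\phi$ preserves $\cN$, by \eqref{eq:quasi}. The operator $2\tilde\cA$ acts on series by \eqref{eq:rec}, and $K_l=0$ for odd $l\le2\nu-1$ by (F1) and (F2). Since $\chi(-\nu)=\chi(\nu+1)=0$, it also preserves $\cN$. Hence every power $B_j^m$ preserves $\cN$.

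We have $s^\nu\C(x')[[s]]\subset\cN\subset s^{-\nu}\C(x')[[s]]$. So $s^\nu B_j^ms^\nu$ maps polynomials to functions without a pole along $Z$, and its coefficients have no pole there. If $\sigma$ is the principal symbol of $B_j$, then $s^{2\nu}\sigma^m$ has no pole along $Z$ for any $m$. Thus $\sigma$ has none. This holds for every $Z$, so $\sigma$ has polynomial coefficients.

Give $c\,\partial^\alpha$ the total degree $\deg c+|\alpha|$, where the degree of a rational function is that of its numerator minus that of its denominator. The operator $\tilde\cA$ has total degree two, and a commutator lowers the sum of the total degrees by at least two. So $B_j$ has total degree at most $k$. Its leading coefficients are polynomials, so its order is at most $k$.

Let $\Theta$ be the product of the factors $s^\nu$ over all the hyperplanes. The operators $\Theta B_j\Theta$ have polynomial coefficients and bounded total degree. Hence the $B_j$ span a finite-dimensional space. The series $\phi_t$ in \eqref{eq:formula} therefore converges for all $t$. It defines an operator of order at most $k$, with $\partial_t\phi_t=\ad\phi_t$.

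\subsection{Identification of the posterior mean}

Let $\mu_t=P_t\mu_0$. The function $\phi_t\mu_t$ is smooth up to $t=0$, solves $\partial_tu=\cA u$, and has initial value $\phi\mu_0$. We check that it lies in a uniqueness class on each interval $[0,T]$.

The function $e^{-g}\mu_t$ solves $\partial_tu=\tilde\cA u$, has initial value in $C_c^\infty$, and is bounded by $Ce^{C|x|^2}$. Rescale parabolically around a point $x$, at the length $(1+|x|)^{-1}$. The coefficients of $\tilde\cA$ are then bounded in every $C^m$, uniformly in $x$. Local Schauder estimates up to $t=0$ give a bound $Ce^{C|x|^2}$ for each spatial derivative of $e^{-g}\mu_t$. The coefficients of the $B_j$ grow at most polynomially on $\R^n$, so $|\phi_t\mu_t|\le Ce^{C|x|^2}$.

Solutions with this growth are determined by their initial values when the diffusion matrix is bounded, the drift grows at most linearly and the zeroth-order coefficient is bounded \cite[Ch.~2, Thm.~10]{Friedman}. Hence $\phi_t\mu_t=P_t(\phi\mu_0)$, and \eqref{eq:bayes} gives \eqref{eq:formula}. The right-hand side of \eqref{eq:formula} is a polynomial in the derivatives of $S$ of order at most $k$. So $\phi$ is a Tweedie statistic of order at most $k$. Its order is exactly $k$, by the observation after \eqref{eq:Q}.

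Finally, put $\Phi_i(x)=\int_0^{x_i}\tau_i(\xi)d\xi$ for $i\le r$, and $\Phi_i(x)=x_i$ for $i>r$. A zero of $\tau_i$ has multiplicity $\nu(\nu+1)/2\ge2\nu-1$, so each $\Phi_i$ satisfies \eqref{eq:quasi}. Since the polynomials $\tau_i$ have no real zeros, $\Phi$ is a diffeomorphism of $\R^n$. This proves (ii), and completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:stat}. \qed

\end{document}
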